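# Parallel resampling and sub-Gaussian large deviation bounds for heavy-tailed stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization problems with unbounded, heavy-tailed losses. Suppose that some method uses $N$ observations and has expected objective residual at most $\varepsilon$, with a guarantee of the usual moment type. The standard way to reach confidence $1-\sigma$ is independent repetition, which multiplies $N$ by $\ln(1/\sigma)$. We show that this factor is unnecessary, whatever the problem and the method are. Parallel runs on resamples of one common sample give residual $O(\varepsilon)$ with probability $1-\sigma$ from $O\big(N+(1+s^2/\varepsilon^2)\ln(1/\sigma)\big)$ observations. Here $s^2$ only bounds the variance of the loss difference at two fixed points. The result extends to infinite variance, fast rates and outliers, and contains the Lugosi–Mendelson theorem on sub-Gaussian mean estimation as a special case. The number of runs is an arbitrarily small power of $1/\sigma$. We also give lower bounds for the confidence term and for the number of runs.

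## 1 Introduction

Our subject is the stochastic optimization problem
$$\min_{x\in Q}\big\{f(x):=\mathbb E f(x,\xi)\big\},\tag{1}$$
where $\xi$ takes values in a set $\Xi$ and has an unknown distribution $P$. We assume that $0\le f(x,\xi)<\infty$, that $f(x)$ is finite, and that the minimum $f_*$ is attained at a point $x_*$. Only differences of losses matter, so any integrable minorant of $f(\cdot,\xi)$ can replace nonnegativity. All functions and methods are assumed measurable. We have convex problems in mind, but convexity is used only in the examples.

Write $\Delta(x)=f(x)-f_*$. As in [1], a random point $\bar x$ is an *$\varepsilon$-solution* if $\mathbb E\Delta(\bar x)\le\varepsilon$, and an *$(\varepsilon,\sigma)$-solution* if $\mathbb P\{\Delta(\bar x)>\varepsilon\}\le\sigma$. Motivated by a question of Nesterov (see [2]), Dvurechensky, Gasnikov and Lagunovskaya [1] asked how to build a solution of the second kind from parallel solutions of the first kind without computing $f(x)$. Under tail assumptions on the subgradients, they showed that it suffices to average $O(\ln(1/\sigma))$ independent runs of Stochastic Mirror Descent (SMD) [3].

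If one run takes $N$ observations, this costs $N\ln(1/\sigma)$ observations. The same product appears in other general schemes: repetition with validation [4], proximal boosting [5], and subsampled ensembles [6]. Two lines of work replace the product by a sum.

The first concerns bounded losses. It covers realizable classification [7] and methods with a leave-one-out guarantee [8, 9]. The general passage from a bound in expectation to such a guarantee, discussed in [9], loses a factor $1/\varepsilon$ in the sample size.

The second concerns heavy tails and treats one class of problems at a time. Lugosi and Mendelson [10] estimated a mean from $n$ observations with covariance $\Sigma$, with squared error $O\big((\operatorname{tr}\Sigma+\|\Sigma\|\ln(1/\sigma))/n\big)$. Confidence here multiplies only the variance in a single direction. Extensions to risk minimization [11, 12] rest on uniform convergence, which can fail for convex problems of large dimension [13]. For first-order methods, truncation gives bounds in which $\ln(1/\sigma)$ multiplies the full variance of the subgradient [14]. Its finer interaction with the noise geometry is studied in [15, 16].

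Our goal is to show that the Lugosi–Mendelson phenomenon is a general property of problem (1). From any method satisfying Assumption A below, and $2n$ observations with $n\gtrsim N+\ln(1/\sigma)$, we construct a point $\hat x$ such that, for $\sigma\le1/2$,
$$\mathbb P\Big\{\Delta(\hat x)>C\Big(\varepsilon+s\sqrt{\ln(1/\sigma)/n}\Big)\Big\}\le\sigma,\qquad s^2=\sup_{x\in Q}\operatorname{Var}\big(f(x,\xi)-f(x_*,\xi)\big).$$
The constant $C$ is absolute, and the supremum stands outside the variance. Thus confidence costs no more for the whole problem than for the comparison of two fixed points. The resource that we save is observations. Each run is as long as the original one, but the total work grows with the number of runs.

Our approach has three steps. First, the Bayesian bootstrap [17] turns the method into one that works on exchangeable data. Second, we prove that even a very unlikely heavy-tailed sample has many subsamples on which such a method succeeds. This is the central step. For mean estimation, the existence of a well-behaved subset was shown by different means in [18]. Third, we select among the outputs by a median-of-means tournament, as in [11, 12].

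## 2 Bootstrap version of a method

In this section we state what is required of the given method and deduce a bound that holds for every fixed set of observations. Let $A$ be a possibly randomized map from $\Xi^N$ to $Q$. For a distribution $P'$, write $f_{P'}(x)=\mathbb E_{P'}f(x,\xi)$.

**Assumption A.** There is a function $\psi:\Xi\to[0,\infty)$ such that, for every finitely supported distribution $P'$, the output $X$ of $A$ on $N$ independent draws from $P'$ satisfies
$$\mathbb E f_{P'}(X)-\inf_Q f_{P'}\le\mathbb E_{P'}\psi(\xi).$$
We put $\varepsilon:=\mathbb E_P\psi(\xi)$ and assume that it is finite.

The function $\psi$ need not be known. Standard bounds have this form. For example, let $V$ be the Bregman divergence of a prox-function that is 1-strongly convex in a norm $\|\cdot\|$. For convex losses, the iterates $x^t$ of SMD with stepsize $h$ satisfy, on every input sequence and for every $x\in Q$ (see [1, 3]),
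$$\sum_{t=0}^{N-1}\big(f(x^t,\xi_{t+1})-f(x,\xi_{t+1})\big)\le\frac{V_{x^0}(x)}h+\frac h2\sum_{t=0}^{N-1}\|\nabla_xf(x^t,\xi_{t+1})\|_*^2.\tag{2}$$
If $V_{x^0}\le R^2$ on $Q$ and $\|\nabla_xf(x,\xi)\|_*\le M(\xi)$, the averaged iterate satisfies Assumption A with $\psi=R^2/(hN)+hM^2(\xi)/2$.

The *bootstrap version* $\hat A$ works as follows. Given $N$ points, it draws a probability vector uniformly from the simplex, makes $N$ independent draws from the points with these probabilities, and passes the draws to $A$.

**Proposition 2.1.** *Let Assumption A hold. Fix $\eta_0,\dots,\eta_N\in\Xi$ and $x\in Q$, and let $X_i$ be the output of $\hat A$ on all these points except $\eta_i$. Then*
$$\sum_{i=0}^N\big(\mathbb E f(X_i,\eta_i)-f(x,\eta_i)\big)\le86\sum_{i=0}^N\psi(\eta_i).$$

*Proof.* Put $z_i(x')=f(x',\eta_i)-f(x,\eta_i)$ and $\Psi=\sum_i\psi(\eta_i)$. For $u\in\mathbb R_+^{N+1}$, let $|u|=\sum_iu_i$ and
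$$v(u)=\inf_{x'\in Q}\langle u,z(x')\rangle.$$
Each $z_i$ is bounded below, so $v$ is finite. It is also concave, positively homogeneous and nonpositive.

Let $w_0,\dots,w_N$ be independent standard exponential variables. Given $w$, let $m_i$ be independent Poisson variables with means $4w_i$. Then the $m_i$ are i.i.d., and
$$\mathbb P\{m_i\ge j\}=(4/5)^j,\qquad\mathbb E[w_i\mid m]=(m_i+1)/5,\qquad\mathbb E\,4^{-m_i}=1/4.$$
By the last equality and Markov's inequality,
$$\mathbb P\{\text{a sum of $k$ independent copies of $m_0$ is less than }N\}\le4^{N-1-k}.\tag{3}$$

On the event $T=\{|m|\ge N\}$, form a list with $m_i$ copies of each $\eta_i$ and order it at random. Let $X$ be the output of $A$ on its first $N$ entries. Given $w$ and $|m|$, the entries are independent draws with probabilities $w/|w|$. Assumption A therefore gives
$$\mathbb E[\langle w,z(X)\rangle;T]\le\mathbb E[v(w);T]+\Psi.$$
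The vector $w/|w|$ is independent of $(|w|,|m|)$. Hence $\mathbb E[v(w);T]=\beta\,\mathbb Ev(w)$, where $\beta=\mathbb E[|w|;T]/(N+1)$. Weighting by $|w|/(N+1)$ changes the shape parameter of the gamma variable $|w|$ from $N+1$ to $N+2$. So (3) with $k=N+2$ gives $\beta\ge63/64$. Since $v\le0$,
$$\mathbb E[\langle w,z(X)\rangle;T]\le\tfrac{63}{64}\,\mathbb Ev(w)+\Psi.\tag{4}$$

Next, define $y_i$ by
$$\frac{m_i+1}5=\frac5{64}\mathbf 1\{m_i=0\}+\frac{63}{64}\,y_i.\tag{5}$$
Then $y_i$ is a positive increasing function of $m_i$, and $\mathbb Ey_i=1$. Put $b_j=j\ln(5/4)$, so that $\mathbb P\{w_i\ge b_j\}=\mathbb P\{m_i\ge j\}$. For $j\ge1$,
$$\mathbb E[y_i\mid m_i\ge j]=\tfrac{64}{63}\big(1+\tfrac j5\big)\le1+b_j=\mathbb E[w_i\mid w_i\ge b_j],$$
and for $j=0$ both conditional means equal 1. For every real $t$, the event $\{y_i>t\}$ equals $\{m_i\ge j\}$ for some $j$. Therefore
$$\mathbb E(y_i-t)_+\le\mathbb E[w_i-t;\,w_i\ge b_j]\le\mathbb E(w_i-t)_+.$$
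Together with the equality of the means, this says that $y_i$ is dominated by $w_i$ in the convex order. Replacing the independent coordinates one at a time gives $\mathbb Ev(y)\ge\mathbb Ev(w)$. Using $v\le0$ again, we obtain
$$\mathbb E[\langle y,z(X)\rangle;T]\ge\mathbb E[v(y);T]\ge\mathbb Ev(y)\ge\mathbb Ev(w).\tag{6}$$

Given $m$, the point $X$ is independent of $w$. We may thus replace $w_i$ by (5) on the left of (4). By (6), the terms with $\mathbb Ev(w)$ cancel, and
$$\frac5{64}\sum_{i=0}^N\mathbb E[z_i(X);\,m_i=0,\,T]\le\Psi.$$
Conditionally on $\{m_i=0\}\cap T$, the point $X$ is distributed as $X_i$. The probability of this event does not depend on $i$, and it is at least $\frac15\cdot\frac34$ by (3) with $k=N$. Hence $\sum_i\mathbb Ez_i(X_i)\le\frac{256}3\Psi$. ∎

## 3 Subsamples of a common sample

This section converts success with probability $1/2$ on weakly dependent data into a large deviation bound for independent data.

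Call a law of $(\xi_1,\dots,\xi_{N+1})$ *$r$-regular* if it is exchangeable and, for $t=0,\dots,N$, the conditional law of $\xi_{t+1}$ given $\xi_1,\dots,\xi_t$ has a density $\lambda_t$ with respect to $P$ such that
$$\lambda_t\le4,\qquad\tilde{\mathbb E}\int(\lambda_t-1)^2\,dP\le24r.\tag{7}$$
Here and below, $\tilde{\mathbb E}$ denotes expectation under such a law.

The pointwise bound in (7) is what allows heavy tails. Simply conditioning a sample on a rare bad event would not provide it, because the conditioned sample may contain enormous observations. In the proof we use a weight that can fall sharply when an observation is added, but can grow only by a constant factor.

**Proposition 3.1.** *Let $n\ge4N$ and $1\le\ell\le n/2$ be integers. Let $G:\Xi^N\to[0,1]$ satisfy $\tilde{\mathbb E}G(\xi_1,\dots,\xi_N)\ge1/2$ for every $(\ell/n)$-regular law. For an i.i.d. sample from $P$, let $g_k$ be the average of $G(\xi_{i_1},\dots,\xi_{i_N})$ over all ordered tuples of distinct indices in $\{1,\dots,k\}$. Then*
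$$\mathbb P\{g_n\le\delta\}\le4\cdot2^{-\ell},\qquad\text{where }\ \delta=\tfrac14\,2^{-4\ell N/n}.$$

*Proof.* Suppose that the inequality fails. Put $\theta=2^{-\ell}$ and $\gamma=n/(4N)\ge1$, so that $(4\delta)^\gamma=\theta$. Define
$$\phi(g)=\min\{1,\delta/g\}^\gamma,\qquad W=\theta+\sum_{j=0}^{\ell}2^{-j}\phi(g_{n-j}),$$
with $\phi(0)=1$. Then $W\le2$ and $\mathbb EW>5\theta$. Let $\tilde{\mathbb P}$ be the law with density $W/\mathbb EW\le2^\ell$ with respect to $P^n$. Its first $n-\ell\ge N+1$ coordinates are exchangeable. We show that (7) holds with $r=\ell/n$ and that $\tilde{\mathbb E}G<1/2$, which is a contradiction.

*The pointwise bound.* Let $W_t=\mathbb E[W\mid\xi_1,\dots,\xi_t]$, so that $\lambda_t(\xi_{t+1})=W_{t+1}/W_t$. Fix $t\le N$ and $k\in\{n-\ell+1,\dots,n\}$. Let $g'$ be the average of $G$ over those tuples in $\{1,\dots,k\}$ that avoid the index $t+1$. They form a fraction $1-N/k$ of all tuples, and $G\ge0$. Using $1-u\ge4^{-u}$ on $[0,1/2]$, we get
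$$g_k\ge(1-2N/n)\,g'\ge2^{-1/\gamma}g'.$$
Hence $\phi(g_k)\le2\phi(g')$, and
$$\mathbb E[\phi(g_k)\mid\xi_1,\dots,\xi_{t+1}]\le2\,\mathbb E[\phi(g_{k-1})\mid\xi_1,\dots,\xi_t].$$
Apply this to the terms of $W$ with $j<\ell$, and bound the last term by $\theta$. This gives
$$W_{t+1}\le2\theta+4\sum_{j=1}^\ell2^{-j}\,\mathbb E[\phi(g_{n-j})\mid\xi_1,\dots,\xi_t]\le4W_t.$$

*The quadratic bound.* Let $a_t=\tilde{\mathbb E}\int\lambda_t\ln\lambda_t\,dP\ge0$ for $0\le t<n$. By the chain rule for relative entropy, $\sum_ta_t\le\ell\ln2$. If $t+2\le n-\ell$, then $\xi_{t+1}$ and $\xi_{t+2}$ have the same conditional law given $\xi_1,\dots,\xi_t$. So $\lambda_t$ is the conditional mean of $\lambda_{t+1}$, and $a_t\le a_{t+1}$ by convexity. For $t\le N$ it follows that
$$a_t\le\frac{\ell\ln2}{n-\ell-N}\le4r\ln2.$$
On $[0,4]$ we have $(\lambda-1)^2\le8(\lambda\ln\lambda-\lambda+1)$. Since $32\ln2<24$, the second part of (7) follows.

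*The mean of $G$.* By symmetry, $\mathbb E[G(\xi_1,\dots,\xi_N)\phi(g_k)]=\mathbb E[g_k\phi(g_k)]$. If $g>1/4$, then $g\phi(g)\le\delta^\gamma g^{1-\gamma}\le\theta/4$. Thus $g\phi(g)\le(\phi(g)+\theta)/4$ for all $g$, and
$$\mathbb E[GW]\le\theta+\tfrac14(\mathbb EW-\theta)+\tfrac12\theta=\tfrac14\mathbb EW+\tfrac54\theta<\tfrac12\mathbb EW.$$
This means that $\tilde{\mathbb E}G<1/2$. ∎

## 4 Parallelization and sub-Gaussian bounds

We now describe the scheme, prove the main result, and derive its consequences. In the classical scheme every run receives its own observations. Here all runs share them. Put
$$\ell=\lceil\log_2(8/\sigma)\rceil,\qquad r=\ell/n,\qquad K=\big\lceil4\ell\,2^{4\ell N/n}\big\rceil,\qquad J=30\ell.$$
Take two independent i.i.d. samples of size $n$ from $P$.

1. Make $K$ runs in parallel, with independent randomization. Run $i$ chooses a uniformly random ordered tuple of $N$ distinct positions in the first sample. It applies $\hat A$ to these observations and returns $x_i$.
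2. Form $J$ disjoint blocks of size $\lfloor n/J\rfloor$ from the second sample. Let $d_{ij}$ be a median of the $J$ block averages of $f(x_i,\xi)-f(x_j,\xi)$. Return the point $\hat x=x_i$ that minimizes $\max_jd_{ij}$.

The scheme needs only $A$ and $\sigma$, and never computes $f(x)$. For convex losses, the differences in step 2 are one-dimensional integrals of the stochastic subgradient along a segment.

To measure the noise, put
$$\zeta_x=f(x,\xi)-f(x_*,\xi)-\Delta(x),\qquad\Phi_\tau(x)=\mathbb E\min\{\zeta_x^2/\tau,\,|\zeta_x|\},\quad\tau>0.$$
The quantity $\Phi_\tau(x)$ is always finite, and it involves only one point $x$ at a time.

**Theorem 4.1.** *Let Assumption A hold, and let $\sigma\in(0,1)$ and $n\ge\max\{4N,30\ell\}$. Suppose that $\tau>0$ and $\rho:=\tau\ell/n$ satisfy*
$$\Phi_\tau(x)\le\frac{\Delta(x)}{100}+\rho\qquad\text{for all }x\in Q.\tag{8}$$
*Then $\hat x$ is a $\big(C(\varepsilon+\rho),\sigma\big)$-solution of (1), where $C$ is an absolute constant.*

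*Proof.* We first show that some run is accurate. If $0\le\lambda\le4$ and $z\in\mathbb R$, then
$$|(\lambda-1)z|\le3\min\{z^2/\tau,|z|\}+\tau(\lambda-1)^2/12.$$
For $|z|>\tau$ this follows from $|\lambda-1|\le3$. For $|z|\le\tau$ it is the inequality between the arithmetic and geometric means. By (8), every probability density $\lambda\le4$ and every $x$ therefore satisfy
$$\int\big(f(x,\xi)-f(x_*,\xi)\big)\lambda\,dP=\Delta(x)+\int(\lambda-1)\zeta_x\,dP\ge0.97\,\Delta(x)-3\rho-\frac\tau{12}\int(\lambda-1)^2dP.$$
Consider any $r$-regular law and any $t\le N$. Let $X$ depend only on $\xi_1,\dots,\xi_t$ and on independent randomization. By (7),
$$0.97\,\tilde{\mathbb E}\Delta(X)\le\tilde{\mathbb E}\big[f(X,\xi_{t+1})-f(x_*,\xi_{t+1})\big]+5\rho.\tag{9}$$
The right side is well defined, because the losses are nonnegative and $\tilde{\mathbb E}f(x_*,\xi_{t+1})\le4f_*$.

Take $t=N$ and $X=\hat A(\xi_1,\dots,\xi_N)$. Apply Proposition 2.1 to the points $\xi_1,\dots,\xi_{N+1}$ with $x=x_*$. By exchangeability, the expectation on the right of (9) is at most $86\,\tilde{\mathbb E}\psi(\xi_1)\le344\varepsilon$. Thus
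$$\tilde{\mathbb E}\Delta(X)\le355(\varepsilon+\rho).\tag{10}$$
Let $G$ be the probability that $\hat A$, on a given input, returns a point with residual at most $710(\varepsilon+\rho)$. By (10) and Markov's inequality, $G$ satisfies the hypothesis of Proposition 3.1. Given the first sample, the runs reach this accuracy independently, each with probability $g_n$. Since $K\ge\ell/\delta$,
$$\mathbb P\Big\{\min_i\Delta(x_i)>710(\varepsilon+\rho)\Big\}\le4\cdot2^{-\ell}+e^{-\ell}\le5\cdot2^{-\ell}.\tag{11}$$

It remains to analyse the selection. Condition on $x_1,\dots,x_K$. The block size $b$ is at least $n/(60\ell)$, so $\tau/b\le60\rho$. Let $\bar\zeta_x$ be the average of $\zeta_x$ over one block. Split $\zeta_x$ according to whether $|\zeta_x|\le\tau$, and center both parts. The first part has variance at most $\tau\Phi_\tau(x)$, and the second has absolute mean at most $2\Phi_\tau(x)$. Hence
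$$\mathbb E|\bar\zeta_x|\le\sqrt{60\rho\,\Phi_\tau(x)}+2\Phi_\tau(x)\le3\Phi_\tau(x)+15\rho\le0.03\,\Delta(x)+18\rho.$$
Call a block *bad* for $x$ if $|\bar\zeta_x|>\Delta(x)/2+288\rho$. By Markov's inequality, this has probability at most $1/16$. By Hoeffding's inequality, at least $J/4$ blocks are bad for $x$ with probability at most $e^{-9J/128}\le2^{-3\ell}$. Since $\ell\ge4$, we have $K\le4\ell2^\ell\le2^{2\ell}$. So, with probability at least $1-2^{-\ell}$, every $x_i$ has fewer than $J/4$ bad blocks.

On this event, for every pair $i,j$, more than half of the blocks are bad for neither point. With $\Delta_i=\Delta(x_i)$, this gives
$$|d_{ij}-(\Delta_i-\Delta_j)|\le\tfrac12(\Delta_i+\Delta_j)+576\rho.$$
Let $i$ be the selected index and let $o$ minimize $\Delta_o$. Then
$$\tfrac12\Delta_i-\tfrac32\Delta_o-576\rho\le d_{io}\le\max_jd_{oj}\le\tfrac32\Delta_o+576\rho.$$
Thus $\Delta(\hat x)\le6\Delta_o+2304\rho$. Together with (11), this proves the theorem, since $6\cdot2^{-\ell}\le\sigma$. ∎

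The ratio $n/N$ trades observations for processors. If $n\ge4\gamma N$, then $K\le\lceil4\ell(16/\sigma)^{1/\gamma}\rceil$. A constant factor in the sample size therefore makes $K$ an arbitrarily small power of $1/\sigma$. At $n\asymp N\ell$ we recover $K=O(\ln(1/\sigma))$.

**Corollary 4.1.** *In Theorem 4.1, replace (8) by the condition $(\mathbb E|\zeta_x|^p)^{1/p}\le s\,\Delta(x)^\alpha$ for all $x$, where $s>0$, $1<p\le2$, $0\le\alpha\le1/2$ and $0^0=1$. Then, with probability at least $1-\sigma$,*
$$\Delta(\hat x)\le C'\Big(\varepsilon+\big(s\,(\ell/n)^{1-1/p}\big)^{1/(1-\alpha)}\Big),$$
*where $C'$ is an absolute constant.*

*Proof.* Define $\rho$ by $\rho^{p(1-\alpha)}=100\,s^pr^{p-1}$ and put $\tau=\rho/r$. Since $\min\{z^2/\tau,|z|\}\le|z|^p\tau^{1-p}$,
$$\Phi_\tau(x)\le\Delta(x)^{\alpha p}\rho^{1-\alpha p}/100\le(\Delta(x)+\rho)/100.$$
So (8) holds, and $\rho\le10^4(sr^{1-1/p})^{1/(1-\alpha)}$. ∎

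The case $p=2$, $\alpha=0$ is the bound announced in the introduction. Here are two examples with $p=2$, $\alpha=1/2$ and $n=4N$.

*Mean estimation.* Let $f(x,\xi)=\|x-\xi\|_2^2$ on $Q=\mathbb R^d$, and let $A$ be the sample mean. We can take $\psi=\|\xi-\mathbb E\xi\|_2^2/N$ and $s^2=4\|\Sigma\|$. The corollary gives $\|\hat x-\mathbb E\xi\|_2^2=O\big((\operatorname{tr}\Sigma+\|\Sigma\|\ell)/n\big)$, which is the bound of [10].

*Nonsmooth strongly convex problems.* Let each loss be $\mu$-strongly convex in the Euclidean norm, with subgradients bounded by $M(\xi)$. Let the covariance of $\nabla_xf(x,\xi)$ have operator norm at most $\Lambda$ at every $x$. The weighted-average subgradient method of [19] satisfies Assumption A with $\psi=2M^2(\xi)/(\mu N)$. Integration along the segment $[x_*,x]$ gives $\mathbb E\zeta_x^2\le\Lambda\|x-x_*\|_2^2\le2\Lambda\Delta(x)/\mu$. The residual is therefore $O\big((\mathbb EM^2(\xi)+\Lambda\ell)/(\mu n)\big)$.

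For SMD, neither the bootstrap nor the bound $M(\xi)$ is needed. The basic second moment assumption of [1] suffices, without any of the three tail assumptions made there.

**Corollary 4.2.** *Let the problem be convex and let $V_{x^0}(x_*)\le R^2$. Suppose that, for all $x,y,z\in Q$,*
$$\mathbb E\|\nabla_xf(x,\xi)\|_*^2\le M^2,\qquad\operatorname{Var}\langle\nabla_xf(x,\xi),y-z\rangle\le s^2.$$
*In step 1, replace $\hat A$ by averaged SMD with $h=(R/M)\sqrt{2/N}$. If $n\ge\max\{4N,30\ell\}$, then with probability at least $1-\sigma$,*
$$\Delta(\hat x)\le C\Big(\frac{MR}{\sqrt N}+s\sqrt{\frac\ell n}\Big).$$

*Proof.* We may assume $s>0$. Integration along $[x_*,x]$ gives $\mathbb E\zeta_x^2\le s^2$. So (8) holds with $\tau=s/\sqrt r$ and $\rho=s\sqrt r$. Under an $r$-regular law, $\tilde{\mathbb E}\|\nabla_xf(x^t,\xi_{t+1})\|_*^2\le4M^2$. Apply (9) to each $x^t$, sum, and use (2) and convexity. For the averaged iterate $\bar x$ we obtain
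$$0.97\,\tilde{\mathbb E}\Delta(\bar x)\le\frac{R^2}{hN}+2hM^2+5\rho\le\frac{4MR}{\sqrt N}+5\rho.$$
This implies (10) with $\varepsilon=MR/\sqrt N$. The rest of the proof of Theorem 4.1 is unchanged. ∎

The scheme also tolerates outliers.

**Corollary 4.3.** *Suppose that an adversary who sees only the first sample replaces at most $\ell$ of its entries. After the runs, it sees everything and replaces at most $\ell$ entries of the second sample. Theorem 4.1 remains true, with another absolute constant, if*
$$n\ge\max\{8N,100\ell\},\qquad K=\lceil8\ell\,2^{36\ell N/n}\rceil,\qquad J=100\ell.$$

*Proof.* Use the first part of the proof of Theorem 4.1 with $n'=\lceil n/2\rceil$, $\ell'=4\ell$ and the same $\tau$. Here $\rho\le\tau\ell'/n'\le8\rho$. Define $G$ by the accuracy $710(\varepsilon+8\rho)$. For uncorrupted data we get $\mathbb P\{g_{n'}\le\delta'\}\le4\cdot2^{-4\ell}$, where $\delta'=\frac14 2^{-32\ell N/n}$.

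Let $g^\circ$ be the average of $G$ over tuples of untouched positions. An independent, uniformly random set of $n'$ positions is untouched with probability at least $4^{-\ell}$. Given the sample and this event, the average of $G$ over tuples in the set has mean $g^\circ$. If $g^\circ\le\delta'/2$, that average is at most $\delta'$ with probability at least $1/2$. Hence
$$\mathbb P\{g^\circ\le\delta'/2\}\le2\cdot4^\ell\cdot4\cdot2^{-4\ell}\le2^{-\ell}.$$
A run uses only untouched positions with probability at least $(1-2N/n)^\ell\ge2^{-4\ell N/n}$. So some run is accurate with probability at least $1-2\cdot2^{-\ell}$.

The points $x_i$ are independent of the uncorrupted second sample. For the smaller blocks, increase the coefficient of $\rho$ in the definition of a bad block so that its probability stays at most $1/16$. A fixed point then has at least $J/4-\ell$ bad blocks with probability at most $e^{-6\ell}\le2^{-8\ell}$, while $K\le2^{7\ell}$. The adversary spoils at most $\ell$ further blocks, so the selection argument applies as before. ∎

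## 5 Lower bounds

We first show that a condition of the form (8) is necessary, for every problem and near every distribution.

**Proposition 5.1.** *Let $\sigma\le1/8$, $\tau>0$ and $\rho=\tau\ell/n$. Suppose that $\Phi_\tau(x)>8\Delta(x)+\rho$ for some $x\in Q$. Then there are distributions $P_+$ and $P_-$, with densities between $1/2$ and $3/2$ with respect to $P$, with the following property. Every procedure that uses $2n$ observations has, for one of them, residual at least $\rho/400$ with probability greater than $\sigma$.*

*Proof.* Write $\Phi=\Phi_\tau(x)$. Let $c$ be the projection of $\zeta_x/\tau$ onto $[-1,1]$, and let $u=(c-\mathbb Ec)/4$. Then
$$|u|\le\tfrac12,\qquad\mathbb E[u\zeta_x]=\Phi/4,\qquad\mathbb Eu^2\le\Phi/(16\tau).$$
For $|t|\le1$, let $dP_t=(1+tu)\,dP$ and $F(t)=\inf_Qf_{P_t}$. Substituting $x_*$ at $t=1$ and $x$ at $t=-1$ gives
$$2F(0)-F(1)-F(-1)\ge\Phi/4-\Delta(x)\ge\Phi/8.$$
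Let $k=\lceil4\sqrt{\Phi/\rho}\rceil\le5\sqrt{\Phi/\rho}$ and $D_j=2F(\frac jk)-F(\frac{j-1}k)-F(\frac{j+1}k)$. The left side above equals $\sum_{|j|<k}(k-|j|)D_j$, and the weights sum to $k^2$. So $D_j\ge\rho/200$ for some $j$.

Take $P_\pm=P_{(j\pm1)/k}$. At any point of $Q$, the residuals for $P_+$ and $P_-$ sum to at least $D_j$. Moreover,
$$\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le8\,\mathbb Eu^2/k^2\le\ell/(32n).$$
The Bretagnolle–Huber inequality [20] states that $\nu(B)+\nu'(B^c)\ge\frac12e^{-\mathrm{KL}(\nu\|\nu')}$ for any two laws and any event $B$. Apply it to $P_+^{2n}$ and $P_-^{2n}$. The two probabilities of a residual of at least $\rho/400$ sum to at least
$$\tfrac12e^{-\ell/16}\ge\tfrac12(\sigma/16)^{1/11}>2\sigma.\qquad∎$$

For example, let $Q=[0,1]$ and $f(x,\xi)=x\xi+|\xi|$, where $\xi=\pm\tau$ with probability $\ell/n$ each and $\xi=0$ otherwise. The proposition shows that the term $s(\ell/n)^{1-1/p}$ in Corollary 4.1 with $\alpha=0$ has the right order. In general, the sufficient and the necessary conditions differ in the coefficient of $\Delta$, which is $1/100$ in one and $8$ in the other. We do not determine the exact rate for problems where this difference matters.

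Next we show that the number of runs cannot be reduced much by a scheme that resamples blindly and returns one of the outputs.

**Proposition 5.2.** *Let $a\ge2$, $n\ge N$, $K\ge2$ and $j=\lceil(an/N)\ln(2K)\rceil\le n$. Consider mean estimation, with $A$ the sample mean. In sufficiently large dimension there is a distribution for which Assumption A and (8) hold with $\varepsilon+\rho\le3/N$, and which has the following property. Let $A$ be run on $K$ lists of $N$ positions in a sample of size $n$, chosen independently of the data, with repetitions allowed. Then all $K$ outputs have residual at least $a/N$ with probability at least $\frac14\big(6a^2\ln(2K)\big)^{-j}$.*

*Proof.* Let $\xi=\pm\sqrt Y\,e_I$, where the sign, $I$ and $Y$ are independent. The sign is symmetric and $I$ is uniform on $\{1,\dots,d\}$. The variable $Y$ equals $aN$ with probability $\pi=1/(aN)$, and equals 1 otherwise. Then $\varepsilon\le2/N$ and $\|\Sigma\|\le2/d$. So (8) holds with $\rho\le1/N$ once $d$ is large.

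For $d\ge n^2$, the $n$ indices $I$ are distinct with probability at least $1/2$, independently of the values $Y$. In that case a list with frequencies $u_i$ has residual $\sum_iu_i^2Y_i$. This is at least $a/N$ if the list has at most $N/a$ distinct positions, or if it contains a position with $Y_i=aN$.

Exactly $j$ positions have $Y_i=aN$ with probability at least
$$(n\pi/j)^je^{-2n\pi}\ge\big(6a^2\ln(2K)\big)^{-j}.$$
Given this, they form a uniformly random set. That set misses a given list with more than $N/a$ distinct positions with probability at most $e^{-jN/(an)}\le1/(2K)$. So it meets all such lists with probability at least $1/2$. ∎

For a fixed accuracy factor $a$ and small $\sigma$ with $\ln(1/\sigma)\le n$, such a scheme therefore needs
$$\ln(2K)\,\ln\ln(8K)\gtrsim(N/n)\ln(1/\sigma).$$
This matches the exponent in our choice of $K$ up to the iterated logarithm.

In conclusion, we return to Nesterov's question as it is reported in [1]. It compares one wise man who works for $N\ln(1/\sigma)$ days with $\ln(1/\sigma)$ experts who work for $N$ days each. Both consume $N\ln(1/\sigma)$ observations. By Theorem 4.1, experts who share their data need only $O\big(N+(1+s^2/\varepsilon^2)\ln(1/\sigma)\big)$ observations, provided there are enough of them. This holds for every method satisfying Assumption A, with no light-tail assumption.

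## References

[1] *Dvurechensky P., Gasnikov A., Lagunovskaya A.* Parallel algorithms and probability of large deviation for stochastic optimization problems. arXiv preprint, 2017.

[2] *Nesterov Yu., Vial J.-Ph.* Confidence level solutions for stochastic programming. Automatica. 2008. V. 44. P. 1559–1568.

[3] *Nemirovski A., Juditsky A., Lan G., Shapiro A.* Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 2009. V. 19. P. 1574–1609.

[4] *Mehta N.* Fast rates with high probability in exp-concave statistical learning. arXiv:1605.01288.

[5] *Davis D., Drusvyatskiy D., Xiao L., Zhang J.* From low probability to high confidence in stochastic convex optimization. arXiv:1907.13307.

[6] *Qian H., Ying D., Lam H., Yin W.* Subsampled ensemble can improve generalization tail exponentially. arXiv:2405.14741.

[7] *Larsen K.G.* Bagging is an optimal PAC learner. arXiv:2212.02264.

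[8] *Aden-Ali I., Cherapanamjeri Y., Shetty A., Zhivotovskiy N.* Optimal PAC bounds without uniform convergence. FOCS, 2023.

[9] *Dughmi S., Kalayci Y.H., York G.* Is transductive learning equivalent to PAC learning? arXiv:2405.05190.

[10] *Lugosi G., Mendelson S.* Sub-Gaussian estimators of the mean of a random vector. Ann. Statist. 2019. V. 47. P. 783–794.

[11] *Lugosi G., Mendelson S.* Risk minimization by median-of-means tournaments. J. Eur. Math. Soc. 2020. V. 22. P. 925–965.

[12] *Lecué G., Lerasle M.* Robust machine learning by median-of-means: theory and practice. Ann. Statist. 2020. V. 48. P. 906–931.

[13] *Shalev-Shwartz S., Shamir O., Srebro N., Sridharan K.* Learnability, stability and uniform convergence. J. Mach. Learn. Res. 2010. V. 11. P. 2635–2670.

[14] *Nazin A., Nemirovsky A., Tsybakov A., Juditsky A.* Algorithms of robust stochastic optimization based on mirror descent method. Autom. Remote Control. 2019. V. 80. P. 1607–1627.

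[15] *Das A., Nagaraj D., Pal S., Suggala A., Varshney P.* Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. NeurIPS, 2024.

[16] *Zhang H., Wu W., Zhang C., Li Y., Zheng C., Fang C., Li H., Lin Z.* Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.

[17] *Rubin D.B.* The Bayesian bootstrap. Ann. Statist. 1981. V. 9. P. 130–134.

[18] *Diakonikolas I., Kane D., Pensia A.* Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.

[19] *Lacoste-Julien S., Schmidt M., Bach F.* A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

[20] *Tsybakov A.* Introduction to nonparametric estimation. Springer, 2009. Section 2.4.
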